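# Exact Sampling as Soon as Two Copies Meet

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyer and Greenhill showed that two copies of their Markov chain for independent sets meet quickly when $\lambda<2/(\Delta-2)$. Huber gave a bounding chain which, in the same range, certifies that all copies have met. We ask whether the second kind of result always follows from the first. On graphs of subexponential growth it does, for every $\lambda$ and indeed for every chain with local updates. If two copies driven by the same random numbers come to agree at exponential rate $\gamma$, then all copies do so at the same rate. A bounding chain with constant work per step certifies this within $(1+\epsilon)\gamma^{-1}n\ln n$ steps, and on lattice tori this constant is optimal. The gain over Huber's bounding chain can be exponential. On general graphs, no efficient test detects coalescence even with polynomial delay, unless $NP=RP$.

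## 1 Introduction

The hard core gas model on a graph with $n$ nodes and maximum degree $\Delta$ gives each independent set $\mathcal I$ a probability proportional to $\lambda^{|\mathcal I|}$. The chain of Dyer and Greenhill [10] approaches this distribution by inserting, deleting and swapping nodes. They bounded its mixing time by showing that two coupled copies meet.

Coupling from the past (CFTP), due to Propp and Wilson [17], gives exact samples but asks for more. The copies started from all the exponentially many states must meet, and the algorithm must be able to tell that they have. Bounding chains, introduced by Huber and by Häggström and Nelander [12, 15], are the usual way of telling. Huber [14] found one for the Dyer and Greenhill chain which works over exactly the range of their two-copy analysis.

Was that a coincidence? Whenever two copies meet quickly, is there a bounding chain which stops quickly?

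For monotone chains the answer is yes, because two extreme copies enclose the rest [17]. Without monotonicity, a union bound over starting states loses a factor of order $n$ and gives no efficient test. Chanal and Krauth [7] devised a test which lists the possible patterns on small patches of a lattice. Experiments suggest that it works until two copies cease to meet, a transition known as damage spreading [4, 16]. We know of no proof that any efficient test does so.

The closest theorems build a new process. Spinka [18], Feng, Guo and Yin [11], and Anand and Jerrum [2] obtain exact samples from spatial mixing of a Gibbs distribution. Bérard [3] constructs a CFTP coupling for exponentially ergodic cellular automata with positive rates in one dimension. For the hard core model at fixed degree, Davies and Tan [8] sample exactly throughout the tree uniqueness region. We do not extend that range of $\lambda$. Our result keeps the given chain and its coupling, finds the sharp constant, and needs neither monotonicity nor reversibility.

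We run the chain in continuous time, with $n$ steps per unit time on average. Let $F_t(x)$ be the state at time $t$ of the copy started from $x$, all copies using the same random numbers. Define

$$\rho_2(t)=\max_{v,x,y}P\big(F_t(x)(v)\ne F_t(y)(v)\big),$$

$$\rho_*(t)=\max_{v}P\big(F_t(x)(v)\ne F_t(y)(v)\text{ for some }x,y\big).$$

Fix a nondecreasing function $g$ with $\ln g(r)=o(r)$. A graph has *growth $g$* if every ball of radius $r$ has at most $g(r)$ nodes. Local chains are defined in Section 2, and include the Dyer and Greenhill chain for every $\lambda$.

**Theorem 1** *Consider a local chain on a graph of growth $g$. Suppose that for some $A,\gamma>0$,*

$$\rho_2(t)\le Ae^{-\gamma t}\quad\text{for all }t\ge0. \tag{1}$$

*(a) For every $\gamma'<\gamma$ there is an $A'$ such that $\rho_*(t)\le A'e^{-\gamma' t}$ for all $t$.*

*(b) For every $\epsilon>0$ there is a bounding chain, using $O(1)$ expected operations per step of the original chain, which with probability $1-o(1)$ proves $F_t$ constant by time $(1+\epsilon)\gamma^{-1}\ln n$. With it, CFTP gives exact samples in $O(n\ln n)$ expected operations.*

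*The constants depend only on $A,\gamma,\gamma',\epsilon,g$ and the number of colors.*

The constants in the work bound are very large, and we make no practical claim for them.

On lattices, condition (1) follows from a much weaker assumption. Let $G_L$ be the torus $(\mathbb Z/L\mathbb Z)^d$, with two nodes adjacent when their difference lies in a fixed finite symmetric subset of $\mathbb Z^d\setminus\{0\}$. The triangular lattice is an example. Let $\tau_2$ be the least time by which each pair of copies has met with probability at least $1/2$. Let $\tau_*$ be the least time at which $F_t$ is constant with probability at least $1/2$.

**Corollary 1** *Run a fixed translation invariant local chain on the tori $G_L$. Then one of the following holds.*

*(i) $\tau_2=\Omega(L/\ln L)$.*

*(ii) For some $\gamma\in(0,\infty)$, both $\tau_2$ and $\tau_*$ equal $(1+o(1))\gamma^{-1}\ln n$, and the conclusion of Theorem 1(b) holds with this $\gamma$.*

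The original bounding chain does not have this property.

**Theorem 2** *For every $\lambda>0$ there are arbitrarily large graphs with a common linear growth function on which the Dyer and Greenhill chain satisfies (1) with fixed $A$ and $\gamma$, while Huber's bounding chain needs time $e^{\Omega(n)}$ with probability $1-o(1)$.*

Some assumption on the graph is also needed. By a *test* we mean a polynomial time algorithm which reads a graph and a list of steps, and accepts only if those steps send all states to the same place.

**Theorem 3** *Fix a rational $\lambda>0$ and a constant $K$. Suppose that on every graph, some fixed test accepts $s$ random steps of the Dyer and Greenhill chain with probability at least $1/2$ whenever $s\ge(n+\tau_*)^K$. Then $NP=RP$.*

The graphs used in Theorem 3 have unbounded degree. The theorem is in the spirit of Bhatnagar, Bogdanov and Mossel [5], who showed that convergence is hard to diagnose for chains given by arbitrary circuits.

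## 2 Complete Coupling

A state assigns to each node a color from a finite set $C$, where $0\in C$ and $|C|\ge2$. Each edge may forbid some pairs of nonzero colors. Let $\Omega$ be the set of legal states. Recoloring any nodes of a legal state with 0 leaves it legal. For independent sets, $C=\{0,1\}$ and the pair $(1,1)$ is forbidden.

Write $N[v]$ for $v$ together with its neighbors. Each node has an independent Poisson clock of rate 1. When the clock at $v$ rings, we draw $U$ uniformly from $[0,1]$ and apply a map $f_{v,U}:\Omega\to\Omega$. The chain is *local* if $f_{v,U}$ reads and changes only the colors in $N[v]$. We write $F_{s,t}$ for the composition of the maps applied during $(s,t]$, so that $F_t=F_{0,t}$.

Here is the Dyer and Greenhill chain, in the form given in [15], with $\alpha=\lambda/(1+\lambda)$.

> **Chain Step** *at node $v$*
>
> **Delete:** if $U>\alpha$, color $v$ with 0
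>
> **Insert:** if $U\le\alpha$ and no neighbor of $v$ has color 1, color $v$ with 1
>
> **Swap:** if $U\le\alpha/4$ and exactly one neighbor $w$ has color 1, color $v$ with 1 and $w$ with 0

The color of a node $w$ at time $t$ depends on only part of the starting state. Begin with the set $\{w\}$ and read the rings backward from time $t$ to time 0. Whenever a ring occurs at a node $v$ for which $N[v]$ meets the current set, add $N[v]$ to the set. Call the result $I_t(w)$. Given the rings and their uniforms, $F_t(x)(w)$ depends only on the restriction of $x$ to $I_t(w)$.

### 2.1 The Block Bounding Chain

A bounding chain keeps for each node a set $Y(v)\subseteq C$ containing the color of $v$ in every copy. It starts with $Y(v)=C$ for all $v$. A node is *unknown* if $|Y(v)|>1$, and $F_t$ is constant once no node is unknown.

Our chain has the same state space as Huber's, but takes many steps at once. Like the algorithm of [7], it enumerates local patterns. The constants $T$ and $B$ are chosen in Section 3.3.

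> **Block Bounding Chain Step**
>
> **Draw** the rings and uniforms for a time interval of length $T$
>
> **For** each node $w$, find $I=I_T(w)$
>
> **Case 1:** $|I|\le B$, or no node of $I$ is unknown
>
> **Set** $Y'(w)$ to the set of colors which $w$ receives from the legal colorings $z$ of $I$ that have $z(u)\in Y(u)$ for all $u\in I$
>
> **Case 2:** otherwise
>
> **Set** $Y'(w)=C$
>
> **Replace** $Y$ by $Y'$ after all nodes have been treated

If $Y$ bounds a copy before the block, then $Y'$ bounds it afterward.

## 3 Analysis

Put $a=e^2g(1)^2$. For $c>0$ put $M(c)=\sum_{r\ge0}g(r)e^{-cr}$. This is finite, and $\sum_u e^{-c\,\mathrm{dist}(w,u)}\le M(c)$ for every $w$. We begin with the usual bound on the speed of information.

**Lemma 1** *We have $E|I_t(w)|\le e^{at}$. The probability that $I_t(w)$ contains a node at distance at least $r$ from $w$ is at most $e^{at-r}$.*

**Proof.** Give node $u$ the weight $e^{\mathrm{dist}(w,u)}$. A node $u$ of the current set lies in $N[v]$ for at most $g(1)$ nodes $v$. A ring at one of them adds at most $g(1)$ nodes, each with at most $e^2$ times the weight of $u$. So the expected total weight is at most $e^{at}$, and both claims follow. $\square$

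Suppose that a path coupling argument for the maps $f_{v,U}$ makes the expected Hamming distance contract at rate $\gamma$. Setting both states to 0 outside a ball of radius $(a+\gamma)t$ gives $\rho_2(t)\le e^{-\gamma t+o(t)}$. Thus Theorem 1 turns every such argument into a bounding chain.

We will use the quantity

$$\kappa(h,T)=\max_u\sum_w\min\{h,\;e^{aT-\mathrm{dist}(u,w)}\}.$$

For each $c\in(0,1)$ it is at most $M(c)h^{1-c}e^{caT}$. Taking $c$ small shows that, for $0<\gamma''<\gamma'$,

$$h=O(e^{-\gamma'T})\quad\Longrightarrow\quad\kappa(h,T)\le e^{-\gamma''T}\text{ for all large }T. \tag{2}$$

If two copies differ on a set $D$ at time $t$, then they differ at $w$ at time $t+T$ with probability at most $\min\{\rho_2(T),e^{aT-\mathrm{dist}(w,D)}\}$. Bound this by a sum over the nodes of $D$ and take expectations. This gives a recursion of a standard kind [1], which does not need (1):

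$$\rho_2(t+T)\le\kappa(\rho_2(T),T)\,\rho_2(t). \tag{3}$$

### 3.1 Two Copies

Run copies from $x$ and $y$, and let $D_s$ be the set on which they differ at time $s$. Let $J_s$ be $g(1)$ times the number of rings up to time $s$ at nodes $v$ for which $N[v]$ meets the current set of disagreements. Only these rings can create disagreements, and each creates at most $g(1)$. Define the *total damage*

$$W=J_\infty+\int_0^\infty|D_s|\,ds.$$

For an integer $i\ge1$ and $s\in[i-1,i]$, we have $|D_i|\le|D_s|+J_i-J_{i-1}$. Therefore

$$\sum_{i\ge1}|D_i|\le W\qquad\text{and}\qquad\Big|\bigcup_sD_s\Big|\le|D_0|+W. \tag{4}$$

**Lemma 2** *Under (1) there is a constant $\theta>0$ such that $E[e^{\theta W}]\le e^{|D_0|}$ for all $x$ and $y$.*

**Proof.** As in [6], we build a metric from the future of the coupling. Let $q_t(w)=P(w\in D_t)$ and

$$\Psi(x,y)=\sum_w\int_0^\infty q_t(w)\,dt.$$

By the Markov property, $\Psi$ has drift exactly $-|D_s|$ along the coupled pair.

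We next bound its jumps. Apply one map $f_{v,U}$ to both $x$ and $y$, and let $q'_t(w)$ refer to the resulting pair. Then $|q'_t(w)-q_t(w)|$ is at most each of

$$Ae^{-\gamma t},\qquad e^{at+2-\mathrm{dist}(w,D_0)},\qquad e^{at+1-\mathrm{dist}(w,v)}.$$

The first two bound both $q_t(w)$ and $q_t'(w)$, since the new disagreements lie within distance 2 of $D_0$. The third holds because the extra map has no effect at $w$ unless $I_t(w)$ meets $N[v]$.

Take the geometric mean with weights $1-2c,c,c$, where $c=\gamma/(4(a+\gamma))$. This gives

$$|q'_t(w)-q_t(w)|=O\big(e^{-\gamma t/2-c\,\mathrm{dist}(w,D_0)-c\,\mathrm{dist}(w,v)}\big).$$

In the same way, $q_t(w)=O(e^{-\gamma t/2-c\,\mathrm{dist}(w,D_0)})$. Let $\delta_v$ be the largest absolute change in $\Psi$ that a ring at $v$ can cause. Integrating over $t$ and summing with the help of $M(c)$, we obtain a constant $c_1$ such that, for every pair of states,

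$$\Psi\le c_1|D_0|,\qquad \max_v\delta_v\le c_1,\qquad\sum_v\delta_v\le c_1|D_0|.$$

Now set $\eta=1/(4g(1)^2)$ and

$$Z_s=\Psi(F_s(x),F_s(y))+\frac12\int_0^s|D_r|\,dr+\eta J_s.$$

The drift of $J_s$ is at most $g(1)^2|D_s|$, so the drift of $Z_s$ is at most $-|D_s|/4$. Each jump of $Z_s$ has size at most $c_1+1$. The squared jump sizes, summed against their rates, total at most $(c_1+1)^2|D_s|$.

Take $\theta_0=1/(4(c_1+1)^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $e^{\theta_0Z_s}$ is a supermartingale. Hence $E[e^{\theta_0Z_s}]\le e^{\theta_0c_1|D_0|}\le e^{|D_0|}$. As $\Psi\ge0$, monotone convergence gives the lemma with $\theta=\eta\theta_0$. $\square$

### 3.2 All Copies

Once the random numbers are known, an adversary may choose the starting state which disagrees longest. We cannot afford a union bound over this choice. Instead we describe the offending copy at a moment when it is cheap to describe. Afterward its disagreements cannot shrink quickly, or a later moment would have been cheaper. Lemma 2 makes this unlikely enough to pay for the description.

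**Proof of Theorem 1(a).** Choose $\delta\in(0,1)$ with $(1-\delta)\gamma>\gamma'$. Then choose an integer $m\ge2$ so large that

$$|C|\,M(\delta\theta/8)\,e^{\delta-\delta\theta(m-2)/4}\le\tfrac12. \tag{5}$$

Fix a node $v$ and a time $t$. Put $R=(a+\gamma)t$ and $j_*=m\log_2g(R)$. Then $j_*=o(t)$. We may assume that $j_*+m\le t$, since bounded values of $t$ are covered by enlarging $A'$.

Let $X_s$ be the copy started with all nodes colored 0. A *witness* is a pair $(j,y)$, with $j$ an integer in $[0,t]$ and $y\in\Omega$, such that

$$F_{j,t}(y)(v)\ne X_t(v).$$

The state $y$ need not be reachable at time $j$. If $y$ differs from $X_j$ at $k$ nodes, the *cost* of the witness is $k2^{j/m}$. Necessarily $k\ge1$.

Suppose that $F_t(\cdot)(v)$ is not constant, so that a witness with $j=0$ exists. Let $(j,y)$ be a witness of least cost. Let $S$ be the set where $y$ differs from $X_j$, and let $k=|S|$. Write $X'_s=F_{j,s}(y)$, and let $W$ be the total damage of the pair $X,X'$ from time $j$ onward. We make three observations.

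*The witness is early.* By Lemma 1, except with probability $e^{-\gamma t}$, the set $I_t(v)$ lies within distance $R$ of $v$. In that case take any witness at time 0 and color it 0 outside $I_t(v)$. This gives a witness of cost at most $g(R)$. Hence $j\le j_*$, which we assume from now on.

*The witness heals slowly.* For $1\le i\le m$, the pair $(j+i,X'_{j+i})$ is also a witness. Its cost is no smaller, so it has at least $k2^{-i/m}\ge k/2$ disagreements. By (4),

$$W\ge mk/2.$$

*The witness is connected to $v$.* Let $H$ be the set of nodes at which $X$ and $X'$ differ at some time in $[j,t]$. It contains $v$. Link two nodes of $H$ if they are within distance 2, and let $H_0$ be the component of $v$. Define $X''_s$ to equal $X'_s$ on $H_0$ and $X_s$ elsewhere.

No set $N[u]$ meets both $H_0$ and $H\setminus H_0$. So on each $N[u]$, the process $X''$ agrees either with $X'$ throughout $[j,t]$ or with $X$ throughout $[j,t]$. It follows that $X''$ is legal and obeys every update. Thus $(j,X''_j)$ is a witness, and minimality forces $S\subseteq H_0$.

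Walk around a spanning tree of $H_0$, starting from $u_0=v$. List the nodes of $S$ as $u_1,\dots,u_k$ in order of first visit. Each link has length at most 2 and is used twice, so by (4),

$$\ell:=\sum_{i=1}^k\mathrm{dist}(u_{i-1},u_i)\le4|H_0|\le4(k+W).$$

Averaging our two lower bounds on $W$ gives

$$W\ge\frac\ell8+\frac{(m-2)k}4. \tag{6}$$

We now take a union bound over descriptions. A description consists of an integer $j\le j_*$, a list $u_1,\dots,u_k$ of distinct nodes, and their colors in $y$. Condition on everything up to time $j$. This fixes $X_j$, and the description then fixes $y$. Discard the description unless $y$ is legal and differs from $X_j$ at all $k$ listed nodes.

The later rings are independent of the conditioning. By (1), $(j,y)$ is a witness with probability at most $p=Ae^{-\gamma(t-j_*)}$. By Lemma 2, (6) holds with probability at most $\exp(k-\theta\ell/8-\theta(m-2)k/4)$. Both events therefore occur with probability at most

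$$p^{1-\delta}\prod_{i=1}^k\exp\Big(\delta-\frac{\delta\theta(m-2)}4-\frac{\delta\theta}8\,\mathrm{dist}(u_{i-1},u_i)\Big).$$

Sum over $u_k,u_{k-1},\dots,u_1$ in turn, and over their colors. By (5) the result is at most $p^{1-\delta}2^{-k}$. Summing over $k$ and $j$ yields

$$\rho_*(t)\le e^{-\gamma t}+(j_*+1)\big(Ae^{-\gamma(t-j_*)}\big)^{1-\delta}.$$

Since $j_*=o(t)$ and $(1-\delta)\gamma>\gamma'$, this is $O(e^{-\gamma't})$. $\square$

### 3.3 The Running Time

**Proof of Theorem 1(b).** Choose $\gamma/(1+\epsilon)<\gamma''<\gamma'<\gamma$, and let $B=e^{(a+\gamma)T}$. Call a node $w$ *bad* in a block if $|I_T(w)|>B$, or if its color at the end of the block is not the same for all states in $\Omega$ at the start of the block. By part (a) and Lemma 1, this has probability at most $h=A'e^{-\gamma'T}+e^{-\gamma T}$.

Every legal coloring of $I_T(w)$ extends by zeros to a state in $\Omega$. So a node which is unknown after a block must be bad. Its set $I_T(w)$ must also contain a node which was unknown before the block. The expected number of unknown nodes is therefore multiplied by at most $\kappa(h,T)$ in each block.

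By (2) we may fix $T$ so that $\kappa(h,T)\le e^{-\gamma''T}$. After $i$ blocks, an unknown node remains with probability at most $ne^{-\gamma''iT}$. This is $o(1)$ for $i=\lfloor(1+\epsilon)\ln n/(\gamma T)\rfloor$.

To bound the work, let $r$ be the greatest distance from $w$ to a node of $I_T(w)$. Finding this set and following one pattern takes time polynomial in the number of nodes and rings within distance $r+1$ of $w$. This has bounded expectation, because $r$ has an exponential tail and $g$ is subexponential. At most $|C|^B$ patterns are followed. So a block costs $O(n)$ expected operations.

The blocks are independent, identically distributed random maps whose transition kernel preserves the stationary distribution. CFTP with doubling [17] therefore returns an exact sample after $O(\ln n)$ blocks in expectation. $\square$

**Proof of Corollary 1.** The tori have a common growth function $g(r)=O((r+1)^d)$. Write $\rho^L$ for $\rho_2$ on $G_L$. For some $c_0>0$, the balls of radius $c_0L+1$ in $G_L$ and $G_{L'}$ are the same whenever $L'\ge L$ and $L$ is large. By Lemma 1,

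$$|\rho^L(t)-\rho^{L'}(t)|\le e^{at-c_0L}.$$

In particular, $\rho^L(t)$ has a limit $\rho(t)$.

Suppose (i) fails, so that $\tau_2=o(L/\ln L)$ along a subsequence. Take a large $L$ in this subsequence and set $T=c_0L/(2a)$. Then $\rho^L(T)\le2^{-\lfloor T/\tau_2\rfloor}\le L^{-2d}$, and so $\rho^{L'}(T)\le h=2L^{-2d}$ for all $L'\ge L$. Splitting the sum defining $\kappa$ at distance $2aT$ gives

$$\kappa(h,T)=O\big(T^d(h+e^{-aT})\big)\le\tfrac12.$$

By (3), $\rho$ decays exponentially. Define $\gamma=\limsup_{t\to\infty}(-\ln\rho(t))/t>0$. We have $\gamma\le g(1)$, because a disagreement at $v$ persists while no clock in $N[v]$ rings.

Given $0<\gamma''<\gamma'<\gamma$, there are arbitrarily large $T$ with $\rho(T)<e^{-\gamma'T}$. Fix one which is large enough for (2). The same inequality holds for $\rho^L(T)$ when $L$ is large. Then (2) and (3) give (1) with rate $\gamma''$, uniformly in large $L$. As $\gamma''$ is arbitrarily close to $\gamma$, Theorem 1(b) holds with $\gamma$, and

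$$\tau_2\le\tau_*\le(1+o(1))\gamma^{-1}\ln n.$$

For the lower bound we use many separated balls, as in [13]. Let $t=(1-\epsilon)\gamma^{-1}\ln n$ and $R=(a+2\gamma)t$. Take a pair of states attaining $\rho^L(t)$ at a node $v$, and color both 0 outside the ball of radius $R$ about $v$. Consider the event that $I_t(v)$ stays in this ball and the copies differ at $v$ at time $t$. Its probability is at least

$$\rho^L(t)-e^{-2\gamma t}\ge n^{-1+\epsilon-o(1)},$$

and it depends only on the rings within distance $R+1$ of $v$.

Place translates of this pair at $\Omega(n/R^d)$ centers more than $2R+2$ apart. This gives two legal states. The corresponding events are independent, and one of them occurs with probability $1-o(1)$. Hence $\tau_2>t$ for large $L$. $\square$

## 4 Examples

Theorem 1(a) is false for graphs of exponential growth. On a complete ternary tree, let a leaf update to 0. Let any other node draw $z$ uniformly from $\{0,1\}^3$, and update to 1 exactly when its children are colored $z$.

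At most two values of $z$ separate two given copies. So the probability $p_v$ of a disagreement at $v$ satisfies $p_v'\le-p_v+\frac14\sum_wp_w$, summed over the children of $v$. This gives $\rho_2(t)\le e^{-t/4}$. On the other hand, the three children depend on disjoint parts of the starting state. By induction the color of the root is nonconstant unless $I_t(\text{root})$ contains a leaf. So $\rho_*(t)\to1$ as the depth grows, for every fixed $t$.

The remaining examples use the Dyer and Greenhill chain. Call a set of $b$ nodes *free* while every insertion attempted in it succeeds and no swap removes one of its nodes. The number $k$ of occupied nodes then rises at rate $\alpha(b-k)$ and falls at rate $(1-\alpha)k$. Call the set *heavy* if $k\ge\alpha b/3$. Below this level the first rate is at least twice the second. Gambler's ruin gives two facts for large $b$, with constants depending only on $\lambda$.

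**(F1)** A free set with $k\ge3$ becomes heavy in time $O(1)$, without $k$ falling below 3, with probability at least $1/4$.

**(F2)** A heavy free set keeps $k\ge3$ for time $e^{cb}$, except with probability $e^{-cb}$.

A node with two occupied neighbors cannot become occupied. So if every outside neighbor of an independent set is adjacent to all of it, the set is free while $k\ge3$. We call such a set *settled* once it has been heavy.

**Proof of Theorem 2.** Arrange sets $P_1,Q_1,P_2,Q_2,\dots,P_w,Q_w$ in a cycle, with $w$ even, and join consecutive sets completely. Each $P_i$ is an independent set of size $b$, and each $Q_i$ is a clique of size $b^2$. Here $b$ is a large constant.

At most two neighbors of $P_i$ are ever occupied. With probability $b^{-O(1)}$, the next five rings in $Q_{i-1}\cup P_i\cup Q_i$ delete these and insert three nodes of $P_i$. Let $T$ be a large enough power of $b$. By (F1) and (F2), from any state, $P_i$ is settled by time $T/2$ and stays free until time $T$, except with probability $e^{-\Omega(b)}$.

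When this happens in two copies, $Q_i$ is empty in both, and they agree at each node of $P_i$ that rings after time $T/2$. So $\rho_2(T)\le e^{-\Omega(b)}$. Splitting the sum at distance $2aT$ gives $\kappa(\rho_2(T),T)\le b^{O(1)}e^{-\Omega(b)}\le1/2$. Now (3) gives (1), uniformly in $w$.

We use the following properties of Huber's bounding chain, which can be read from its rules in [15].

- A deletion gives its node the set $\{0\}$.
- A node becomes $\{1\}$ only at its own ring, and a $\{1\}$ node has only $\{0\}$ neighbors.
- An attempted insertion or swap at a node with no $\{1\}$ neighbor and at least two unknown neighbors makes it unknown, and changes nothing else.
- An attempted swap at a node with exactly one $\{1\}$ neighbor and some unknown neighbor makes both the node and its $\{1\}$ neighbor unknown.

Call $Q_i$ *active* while it has at least three unknown nodes. Then no node of $P_i\cup Q_i\cup P_{i+1}$ is $\{1\}$. So the unknown nodes of $Q_i$ evolve like the occupied nodes of a free set of size $b^2$.

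Suppose $Q_i$ remains active, and consecutive rings in $P_{i+1}\cup Q_{i+1}\cup P_{i+2}$ do the following. They attempt swaps at two nodes of $P_{i+1}$, delete every node of $P_{i+2}$, and attempt insertions at three nodes of $Q_{i+1}$. Then $Q_{i+1}$ becomes active. This pattern occurs in a given unit of time with probability at least $e^{-O(b\ln b)}$.

Divide time into periods of length $\exp(b^{3/2})$. Consider the event that the pattern occurs in a given period, and that the free set started from those three nodes keeps $k\ge3$ to the end of the next period. By (F1) and (F2), its probability tends to 1 as $b\to\infty$. It depends only on the rings in three sets during two periods. When it occurs, activity of $Q_i$ throughout the first period implies activity of $Q_{i+1}$ throughout the second. The same holds for $Q_{i-1}$.

Each $Q_i$ is active throughout the initial period with probability close to 1, by (F2). The active cliques therefore dominate a finite range dependent oriented percolation on a cylinder of circumference $w$, with density as close to 1 as we wish. By the standard contour argument [9], it survives for $e^{\Omega(w)}$ periods with probability $1-o(1)$. $\square$

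**Proof of Theorem 3.** Given a 3-CNF formula, let $b$ be its total number of variables and clauses, which we may assume is large. We build a graph with $n=O(b^3)$ nodes from independent sets of size $b$.

- The *primary* sets are a guard set $\Gamma$ and a set $V_l$ for each literal $l$. The sets $V_l$ and $V_{\neg l}$ are joined completely.
- For each node $u$ of each $V_l$ there is a *secondary* set $P_u$, joined completely to $\{u\}\cup\Gamma$.
- For each $u\in\Gamma$ and each clause $\sigma$ there is a secondary set $P_{u,\sigma}$, joined completely to $\{u\}\cup\bigcup_{l\in\sigma}V_l$.

Suppose the formula is satisfiable. Let $x$ occupy $\Gamma$ and the sets of the true literals. Let $y$ occupy all the secondary sets. In either state, every unoccupied node is adjacent to the whole of some occupied set. By (F2), with probability $1-o(1)$ the two copies remain nonempty subsets of $x$ and $y$ for time $e^{cb}$. So $F_t$ is not constant during this time.

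Suppose the formula is unsatisfiable. By (F2) we may assume, over any polynomial time, that settled secondary sets keep three occupied nodes. We claim that unless all secondary sets are settled, some unsettled one has at most one occupied neighbor.

The literals with nonempty sets are consistent, so some clause $\sigma$ has all its literal sets empty. Each $P_{u,\sigma}$ then has at most one occupied neighbor. If all of these are settled, then $\Gamma$ is empty, and each $P_u$ has at most one occupied neighbor. If those too are settled, every primary node is empty. This proves the claim.

With probability $\Omega(n^{-4})$, the next four steps delete that neighbor and insert three nodes of the unsettled set. By (F1), all secondary sets are settled in time $O(n^5)$ with probability at least $0.9$. Once this has happened in two copies, they meet as soon as every node has rung again. So $\tau_2=O(n^5)$. A union bound over the at most $4^n$ pairs of states gives $\tau_*\le(2n+1)\tau_2=O(n^6)$.

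Now run the test on $n^{7K}$ random steps. It accepts with probability at least $1/2$ if the formula is unsatisfiable, and with probability $o(1)$ otherwise. Hence $NP\subseteq BPP$, which implies $NP=RP$. $\square$
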